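# Dynamic Pricing with Finitely Many Demand Models: Approximating the Optimal Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to $T$ customers and sees whether each one buys. The demand curve is one of $N$ known candidates. Earlier work asks whether the regret in this problem stays bounded, or how fast it grows. We ask whether an efficient policy can match the optimal regret on every instance. Under a standard curvature condition on revenue, we give a polynomial-time policy, based on likelihood ratio tests, whose regret is at most $O(\log^2 N)$ times the optimum. This holds for Bayesian regret under any prior, for minimax regret, and model by model for any achievable vector of regrets. There is no additive term, and the ratio does not depend on the horizon, the number of prices, or the separation between models. Without the curvature condition, even the ratio $2^{(\log N)^{1-\epsilon}}$ is NP-hard.

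## I. Introduction

A seller who does not know her demand curve must learn it from the prices she posts, and every experiment costs revenue. We study the basic form of this problem. Supply is unlimited, customers arrive one at a time, and the curve is one of $N$ known candidates. A sale at one price is evidence about demand at every other price, so the problem is a multi-armed bandit with dependent arms. Performance is measured by regret, the expected revenue lost against a seller who knows the curve.

### A. From Complete Learning to the Optimal Regret

Given a prior, the optimal policy solves a partially observable Markov decision process with an $(N-1)$-dimensional belief. Much of the literature since Rothschild [2] and McLennan [3] has addressed a more tractable question: does the seller end up at the right price? Harrison, Keskin and Zeevi [4] obtained bounded regret for $N=2$ with a modified myopic policy. Tehrani, Zhai and Zhao [1] obtained it for every $N$ with a prior-free likelihood ratio test (LRT) policy, assuming that each candidate optimal price separates each pair of models. They also introduced exploration prices and found in simulations that these lower the regret.

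A bounded regret can still be far from optimal. In Section VI, LRT loses order $\epsilon^{-2}$ on two linear demand curves for which order $\log(1/\epsilon)$ is possible. We therefore return to the original optimization problem, and ask how to choose and time exploration prices so as to compete with the best policy for the instance at hand.

### B. Main Results

Suppose that the loss from mispricing lies between $\alpha$ and $\beta$ times the squared pricing error, and that sale probabilities lie in $[\kappa,1-\kappa]$. We construct a polynomial-time *scheduled likelihood ratio test* (SLRT) policy with approximation ratio
$$O\big((\beta/\alpha)\,\log(1/\kappa)\,\log^2 N\big).$$

Theorem 1 proves this ratio against the Bayes-optimal policy for every prior. Theorem 2 proves it under all models simultaneously, against any prescribed regret vector that some policy achieves. In particular, it approximates the minimax regret. No identifiability assumption is needed. Both results extend to discounting and to several products. Theorem 3 shows that the curvature condition cannot be dropped.

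The proof has three steps. First, every adaptive policy yields an open-loop price schedule of comparable cost. Second, the best such schedule, although it solves a nonconvex problem, can be approximated within a constant by a shortest path. Third, likelihood ratio tests decide when to replace the schedule, and this happens only $O(\log N)$ times in expectation.

### C. Related Work

On the Bayesian side, Guha and Munagala [5] give approximation algorithms for bandits with independent arms. They approximate reward, which gives no multiplicative control of regret. Information-directed sampling [6] handles dependent arms, but its regret bounds are not comparisons with the optimal policy. The closest approximation result is that of Gan, Jia and Li [7] for active hypothesis testing. They approximate the number of samples needed to identify the model with error $\delta$ within $O(s^{-1}\log(N/\delta)\log N)$, where $s$ is the smallest nonzero divergence between two models at an action. In pricing, the cost of a sample depends on the unknown model, and identification may be unnecessary or impossible.

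On the non-Bayesian side, the optimal coefficient of $\log T$ is known [8], [9], as are conditions for bounded regret [10] and the effect of limiting price changes [11]. Wagenmaker and Foster [12] study how soon the asymptotic rate can be reached. Lattimore [13] describes the achievable regret vectors for independent arms. For general finite classes, Foster, Golowich and Han [14] bound the minimax regret on both sides by a decision-estimation coefficient. Their bounds lose logarithmic factors in $T$, and the lower bound is effective only from about $\sqrt T$ upward. With curved revenue, $O(\sqrt{T\log T})$ is already achievable without any candidate models [15], so the range of interest here lies below that threshold. We know of no published efficient policy for this problem with a purely multiplicative regret guarantee that is polylogarithmic in $N$.

Several tools are borrowed. Running an optimal learner against a majority model outside the class comes from query learning [16], and a related device is used in [14]. Repeating a plan and stopping it by likelihood ratios appears in [7]. We also use square-root likelihood weights [17], the shortest-path concatenation developed for minimum latency [18], and the packing method of [19].

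## II. Problem Statement

The seller chooses from a finite menu $\mathcal P$ of prices, which may be arbitrarily fine. Under model $i\in\{0,\dots,N-1\}$, $N\ge2$, a customer offered $p$ buys with probability $\rho_i(p)$, independently of the past. Let $r_i(p)=p\rho_i(p)$, and let $p_i^*$ maximize $r_i$ on $\mathcal P$. A policy $\pi$ chooses each price $p_t$, possibly at random, from the history. Its regret under model $i$ is
$$\Delta_i^\pi=\mathbb E_i^\pi\sum_{t=1}^T\big(r_i(p_i^*)-r_i(p_t)\big).$$
The seller knows $T$ and the values $\rho_i(p)$. Polynomial time means polynomial in $T$ and the length of the input.

Write $D_i(p)=(p-p_i^*)^2$. We assume the following for all $i$ and all $p\in\mathcal P$.

**(A1)** $\kappa\le\rho_i(p)\le1-\kappa$, where $\kappa>0$.

**(A2)** $\alpha D_i(p)\le r_i(p_i^*)-r_i(p)\le\beta D_i(p)$, where $\alpha>0$.

Condition (A2) holds if $-2\beta\le r_i''\le-2\alpha$ on an interval and the menu contains an interior maximizer of each $r_i$. For linear demand, $\beta/\alpha$ is then the ratio of the largest slope to the smallest. By (A2),
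$$\alpha S_i^\pi\le\Delta_i^\pi\le\beta S_i^\pi,\qquad\text{where } S_i^\pi=\mathbb E_i^\pi\sum_{t=1}^T D_i(p_t).\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\ell=2+\ln(1/\kappa)$. For Bernoulli laws, let $\mathrm{kl}(u\|v)$ be the Kullback–Leibler divergence, and let
$$h(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)}$$
be the squared Hellinger distance. We use the standard bound [20]
$$\mathrm{kl}(u\|v)\le2\ell\,h(u,v)\qquad\text{for } u,v\in[\kappa,1-\kappa],\tag{2}$$
which follows from $z\ln z-z+1\le(2+\ln^+z)(\sqrt z-1)^2$.

## III. The Bayesian Approach

In this section the seller has a prior $\mu$ and minimizes $\sum_i\mu_i\Delta_i^\pi$. We first study an open-loop problem and then build the policy from its solutions.

### A. Price Schedules

Fix a *reference curve* $q:\mathcal P\to[\kappa,1-\kappa]$, which need not be one of the models. Put $d_i(p)=12\,\mathrm{kl}(q(p)\|\rho_i(p))$.

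A *schedule* is a piecewise constant map $x$ from $[0,T]$ to distributions on $\mathcal P$. Writing $\langle x,f\rangle=\sum_p x_pf(p)$, define
$$I_i(t)=\int_0^t\langle x(s),d_i\rangle\,ds,\qquad K_i(x)=\int_0^T2^{-I_i(t)}\langle x(t),D_i\rangle\,dt.$$
Thus $K_i$ is the loss under model $i$, discounted by the information that separates $i$ from the reference.

Given weights $\nu_i\ge0$, not all zero, put
$$w_i(t)=\nu_i2^{-I_i(t)},\qquad W(t)=\sum_iw_i(t),\qquad F(x)=\sum_i\nu_iK_i(x).$$

**Lemma 1.** *For all $q$ and $\nu$ and every policy $\pi$, some schedule has $F(x)\le C\sum_i\nu_iS_i^\pi$.*

*Proof.* Run $\pi$ against the demand curve $q$, and take all probabilities under this law. Let $L_i(t)$ be the likelihood ratio of model $i$ to $q$ after $t$ customers. We average the runs of $\pi$, pausing a run whenever too many of its likelihood ratios are unusually small.

We build $x$ together with stopping times $\tau_s\le s$, starting from $\tau_0=0$ and maintaining
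$$\mathbb E[-\ln L_i(\tau_s)]\le I_i(s)/12\quad\text{for all }i.\tag{3}$$
Suppose $x$ is defined on $[0,s)$ for an integer $s<T$. Abbreviate $w_i=w_i(s)$, $W=W(s)$ and $p=p_{\tau_s+1}$. Define the events
$$E_i=\{L_i(\tau_s)\ge e^{-8}2^{-I_i(s)}\},\qquad G=\Big\{\sum_iw_i\mathbf 1_{E_i}\ge W/2\Big\}.$$
Since $\mathbb E\ln^+L_i(\tau_s)\le\mathbb EL_i(\tau_s)=1$, (3) gives $\mathbb E(-\ln L_i(\tau_s))^+\le1+I_i(s)/12$. Markov's inequality and $8/12<\ln2$ give $\Pr(E_i^c)\le1/8$. Hence
$$\Pr(G)\ge3/4,\qquad \Pr(G\cap E_i\cap E_j)\ge1/2\quad\text{for all } i,j.$$

On $[s,s+1)$, let $x$ be the conditional law of $p$ given $G$, and set $\tau_{s+1}=\tau_s+\mathbf 1_G$. This is a stopping time because $G$ is determined at time $\tau_s$. The left side of (3) increases by $\mathbb E[\mathbf 1_Gd_i(p)]/12\le\langle x(s),d_i\rangle/12$, so (3) is maintained.

To bound the cost of this step, put
$$Z=\sum_jw_j\mathbf 1_{E_j}D_j(p),\qquad V=\frac1W\sum_{i,j}w_iw_j(p_i^*-p_j^*)^2.$$
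Multiply the inequality $D_i(p)\le2D_j(p)+2(p_i^*-p_j^*)^2$ by $w_iw_j\mathbf 1_{E_j}$ and sum. This gives $\sum_iw_iD_i(p)\le4Z+4V$ on $G$. Also,
$$(p_i^*-p_j^*)^2\le4\,\mathbb E\big[\mathbf 1_{G\cap E_i\cap E_j}(D_i(p)+D_j(p))\big],$$
so $V\le8\,\mathbb E[\mathbf 1_GZ]$. The weights are nonincreasing, so the contribution of $[s,s+1)$ to $F(x)$ is at most
$$\mathbb E\Big[\sum_iw_iD_i(p)\,\Big|\,G\Big]\le38\,\mathbb E[\mathbf 1_GZ]\le38e^8\,\mathbb E\Big[\mathbf 1_G\sum_i\nu_iL_i(\tau_s)D_i(p_{\tau_s+1})\Big].$$
A run is charged only when it advances, so each of its customers is charged at most once. Summing over $s$ and changing measure,
$$F(x)\le38e^8\sum_i\nu_i\sum_{t=1}^T\mathbb E[L_i(t-1)D_i(p_t)]=38e^8\sum_i\nu_iS_i^\pi.\qquad\blacksquare$$

### B. Computing a Schedule

The functional $F$ is not convex. However, the loss separates into two resources: time, and squared distance from a central price. We cut a schedule into pieces in each of which one resource can be charged at a constant rate. Each piece then becomes a linear program.

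**Lemma 2.** *Given $q$ and $\nu$, one can compute in polynomial time a schedule $\hat x$ such that $F(\hat x)\le C\sum_i\nu_iS_i^\pi$ for every policy $\pi$.*

*Proof.* Rescale so that $\sum_i\nu_i=1$ and the menu has diameter at most $1$. Let $v_0=\min_p\sum_i\nu_iD_i(p)$. The first customer alone shows that $v_0\le\sum_i\nu_iS_i^\pi$. By Lemma 1, it suffices to achieve
$$F(\hat x)\le C(F(x)+v_0)\quad\text{for every schedule }x.\tag{4}$$
If $v_0=0$, a constant schedule has zero cost. Assume $v_0>0$.

*Step 1: the algorithm.* Let $\epsilon$ be the largest power of two not exceeding $v_0/T^2$, and let $\mathcal G$ be the set of powers of two in $[\epsilon,2T]$. Let $\varphi$ interpolate $2^{-s}$ linearly between the integers $0,\dots,\log_2(1/\epsilon)$, and equal $\epsilon$ afterwards. Then $\varphi$ is convex and
$$2^{-s}\le\varphi(s)\le\min\{1,\ 2\cdot2^{-s}+\epsilon\}.$$

An *allocation* $y\in\mathbb R_+^{\mathcal P}$ stands for using the distribution $y/|y|$ for time $|y|=\sum_py_p$. For a center $z\in\mathcal P$, define
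$$c_1(p)=1,\quad\omega_{1,i}=(p_i^*-z)^2,\qquad c_2(p)=(p-z)^2,\quad\omega_{2,i}=1.$$
These satisfy
$$D_i(p)\le2\omega_{1,i}c_1(p)+2\omega_{2,i}c_2(p).\tag{5}$$
For $a=1,2$, put $\Phi_a^z(y)=\sum_i\nu_i\omega_{a,i}\varphi(\langle y,d_i\rangle)$.

Form a graph with a sink and with nodes $(z,P_1,P_2)\in\mathcal P\times\mathcal G^2$. An allocation $y$ *certifies* a node if $\Phi_a^z(y)\le P_a$ for $a=1,2$. The sources are the nodes certified by $y=0$.

A *stage* leaving $(z,P_1,P_2)$ consists of an index $a\in\{1,2\}$, a number $g\in\mathcal G$, and allocations $y_0,\dots,y_J$, where $J\le|\mathcal G|$ and $\langle y_j,c_a\rangle\le2^jg$. With $\bar a=3-a$, its *charge* is
$$P_{\bar a}\sum_{j=0}^J\langle y_j,c_{\bar a}\rangle+P_ag+\sum_{j=1}^J2^jg\,\Phi_a^z(y_0+\dots+y_{j-1}).\tag{6}$$
The stage leads to every node that $\sum_jy_j$ certifies. It leads to the sink if $\sum_j|y_j|\ge T$.

The length of an edge is the least charge of a stage joining its endpoints. For fixed $a,g,J$, this is a linear program of polynomial size. Compute a shortest path from a source to the sink, concatenate its stages, and truncate at time $T$. Call the result $\hat x$.

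*Step 2: $F(\hat x)$ is at most twice the path length.* Additional information only lowers the weights. Throughout a stage leaving $(z,P_1,P_2)$ we therefore have $\sum_iw_i\omega_{b,i}\le P_b$ for $b=1,2$. During its allocation $y_j$ we also have $\sum_iw_i\omega_{a,i}\le\Phi_a^z(y_0+\dots+y_{j-1})$. By (5), the stage costs at most twice its charge.

*Step 3: cutting an arbitrary schedule.* Fix a schedule $x$, with weights $w_i(t)$. It remains to find a path of length at most $C(F(x)+v_0)$. Put
$$Y(t)=\int_0^tx(s)\,ds,\qquad f(t)=\sum_iw_i(t)\langle x(t),D_i\rangle,\qquad v(t)=\min_p\sum_iw_i(t)D_i(p).$$
Then $F(x)=\int_0^Tf$, and $v$ is nonincreasing with $v\le f$.

Let $t_0=0$. Let $t_{n+1}$ be the first $t\in[2t_n+1,T]$ with $W(t)\le\frac34W(t_n)$, or $T$ if there is none. The sequence reaches $T$ at some index $n^*\le T$. By continuity of $W$, each $n<n^*$ satisfies at least one of
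$$\text{(i) } W(t_{n+1})\ge\tfrac34W(t_n),\qquad\text{(ii) } t_{n+1}\le2t_n+1.$$

Let $z_n$ be a median of the prices $p_i^*$ under the weights $w_i(t_n)$. Suppose $0\le w_i'\le w_i(t_n)$ and $\sum_iw_i'\ge\frac34W(t_n)$. Then $w'$ puts weight at least $W(t_n)/4$ on each closed side of $z_n$. Consequently,
$$W(t_n)(p-z_n)^2\le4\sum_iw_i'D_i(p)\quad\text{for all }p.\tag{7}$$

Node $n$ has center $z_n$, and its $P_a$ is the least element of $\mathcal G$ that is at least $\Phi_a^{z_n}(Y(t_n))$. Node $0$ is a source, and we take node $n^*$ to be the sink.

*Step 4: the stage from node $n$ to node $n+1$.* This stage replays all of $x$ on $[0,t_{n+1}]$, so it leads to node $n+1$. With center $z_n$, write
$$U_a(t)=\sum_iw_i(t)\omega_{a,i},\qquad B_a(t)=\langle Y(t),c_a\rangle.$$
In particular $U_2=W$ and $B_1(t)=t$. We have $\Phi_a^{z_n}(Y(t))\le2U_a(t)+\epsilon$ and $P_a\le4U_a(t_n)+2\epsilon$.

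Choose $a=1$ in case (i) and $a=2$ otherwise. Let $g$ be the least element of $\mathcal G$ that is at least $B_a(t_n)$, so that $g\le2B_a(t_n)+\epsilon$. Let $\sigma_j$ be the last time in $[0,t_{n+1}]$ with $B_a\le2^jg$, and let $J$ be the first index with $\sigma_J=t_{n+1}$. Take $y_0=Y(\sigma_0)$ and $y_j=Y(\sigma_j)-Y(\sigma_{j-1})$.

We have $\sigma_0\ge t_n$ and $\sum_{j=1}^J2^jg\le4T$. Since $U_a$ is nonincreasing,
$$2^jg\,U_a(\sigma_{j-1})\le4\int_{\sigma_{j-2}}^{\sigma_{j-1}}U_a\,dB_a\qquad(2\le j\le J).$$
The charge (6) is therefore at most
$$C\Big[U_{\bar a}(t_n)B_{\bar a}(t_{n+1})+U_a(t_n)B_a(t_n)+\int_{t_n}^{t_{n+1}}U_a\,dB_a+\epsilon T\Big].\tag{8}$$

Define
$$F_n=\int_{t_n}^{t_{n+1}}f,\qquad X_n=(t_n+1)v(t_n),\qquad X_n'=W(t_n)B_2(t_n).$$
Apply (7) with $w'=w(t)$, together with $(p_i^*-z_n)^2\le2D_i(p)+2(p-z_n)^2$. This gives
$$U_1(t)\le10\,v(t)\quad\text{whenever }t\ge t_n\text{ and }W(t)\ge\tfrac34W(t_n).\tag{9}$$

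If $a=1$, then by (i), (7) and (9), the first three terms of (8) are at most $X_n'+4F_n$, $10X_n$ and $10F_n$.

If $a=2$, then by (ii) and (9), the first two terms are at most $20X_n$ and $X_n'$. The inequality $(p-z_n)^2\le2D_i(p)+2\omega_{1,i}$ bounds the third by $\int_{t_n}^{t_{n+1}}(2f+2U_1)\le2F_n+20X_n$.

In both cases the charge is at most $C(F_n+X_n+X_n'+\epsilon T)$.

*Step 5: summing the charges.* Clearly $\sum_nF_n=F(x)$ and $n^*\epsilon T\le v_0$. For $1\le n<n^*$, we have $t_n\ge1$ and the intervals $[t_n/2,t_n]$ are disjoint. Hence $\sum_nX_n\le v_0+4F(x)$.

For the remaining sum, put $w^{(n)}=w(t_n)$ for $n<n^*$ and $w^{(n)}=0$ otherwise. Since $(3/4)^5<1/4$, we may apply (7) with $w'=w^{(n)}-w^{(n+5)}$. This yields
$$X_n'\le4\int_0^{t_n}\sum_i\big(w_i^{(n)}-w_i^{(n+5)}\big)\langle x(t),D_i\rangle\,dt.$$
For fixed $t$, the sum of $w_i^{(n)}-w_i^{(n+5)}$ over all $n$ with $t_n\ge t$ telescopes to at most $5w_i(t)$. Thus $\sum_nX_n'\le20F(x)$, and (4) follows. $\blacksquare$

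### C. The SLRT Policy

Let $m=\lceil96\,\ell\ln(36N)\rceil$. The policy repeats the following phase until all $T$ customers have been served.

1. **Reference.** Let $\lambda$ be the probability vector with $\lambda_j$ proportional to the square root of the likelihood of all past observations under model $j$. For each price $p$, let $q(p)$ be a $\lambda$-weighted median of the numbers $\rho_j(p)$.
2. **Schedule.** Compute $x$ by Lemma 2, with this $q$ and with $\nu$ the current posterior under the prior $\mu$.
3. **Prices.** Offer the $s$-th customer of the phase a price drawn independently from $m\int_{(s-1)/m}^{s/m}x(t)\,dt$.
4. **Test.** Let $\Lambda_j$ be the likelihood under model $j$ of the observations in this phase. Call $j$ *rejected* while $\Lambda_j\le\max_k\Lambda_k/(36N)$. End the phase as soon as the rejected models have $\lambda$-weight at least $1/6$.

No model is discarded permanently. The posterior $\nu$ controls the cost of a phase. The weights $\lambda$ ignore the prior and control the number of phases.

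**Lemma 3.** *Suppose the true model is $i$, and the schedules in step 2 are chosen by any rule, possibly randomized.*

*(a) Given the past and the schedule $x$, the expected sum of $D_i(p_t)$ over a phase is at most $4mK_i(x)$.*

*(b) The expected number of phases is at most $\frac98(1+48\ln N)$.*

*Proof.* (a) Consider the first $s$ independent draws of the phase, ignoring the stopping rule. Let $H$ be the expected sum of $h(\rho_i(p),q(p))$ over these draws. Let $H_j$ be the same sum with $\rho_j$ in place of $q$. By (2), $H\ge mI_i(s/m)/(24\ell)$.

Let $H_j'$ be the part of $H$ that comes from prices at which $q(p)$ lies between $\rho_i(p)$ and $\rho_j(p)$. Then $H_j'\le\min\{H,H_j\}$. Since $q$ is a median, $\sum_j\lambda_jH_j'\ge H/2$. It follows that the set $\mathcal J=\{j:H_j\ge H/4\}$ has weight at least $1/3$.

If the phase continues past customer $s$, the unrejected members of $\mathcal J$ have weight at least $1/6$. In that event,
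$$\sum_{j\in\mathcal J}\lambda_j\sqrt{\Lambda_j/\Lambda_i}\ge\frac1{6\sqrt{36N}}\ge\frac1{36N}.$$
By independence, $\mathbb E_i\sqrt{\Lambda_j/\Lambda_i}\le e^{-H_j}$. So the probability of continuing is at most
$$\min\{1,\,36Ne^{-H/4}\}\le\min\{1,\,(36N)^{1-I_i(s/m)}\}\le2^{1-I_i(s/m)}.$$
Since $d_i\le24\ell\le m$, this is at most $4\cdot2^{-I_i(t)}$ for all $t\in[s/m,(s+1)/m]$. Multiplying by the expected loss from customer $s+1$ and summing over $s$ proves (a).

(b) The quantity $1/\lambda_i$ starts at $N$ and is always at least $1$. A phase multiplies it by $Z=\sum_j\lambda_j\sqrt{\Lambda_j/\Lambda_i}$, evaluated at the end of the phase. Hence the sum of $-\ln Z$ over all phases is at most $\ln N$.

Condition on the start of a phase. Optional stopping gives $\mathbb E_i[\Lambda_j/\Lambda_i]=1$, so
$$\mathbb E_i[-\ln Z]\ge1-\mathbb E_iZ=\frac12\,\mathbb E_i\sum_j\lambda_j\big(1-\sqrt{\Lambda_j/\Lambda_i}\big)^2.$$
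By Markov's inequality, $\max_k\Lambda_k\le9N\Lambda_i$ at the end of the phase with probability at least $8/9$. If this holds and the phase is not the last, models of total weight at least $1/6$ have $\Lambda_j/\Lambda_i\le1/4$. Therefore
$$\tfrac89\le\Pr\nolimits_i(\text{the phase is the last})+48\,\mathbb E_i[-\ln Z].$$
Summing over phases and taking expectations proves (b). $\blacksquare$

**Theorem 1.** *Under (A1) and (A2), SLRT runs in polynomial time. For every prior $\mu$ and every horizon $T$,*
$$\sum_i\mu_i\Delta_i^{\rm SLRT}\le C\,\frac\beta\alpha\,\ell\,\ln^2N\cdot\min_\pi\sum_i\mu_i\Delta_i^\pi.$$

*Proof.* Let $\pi$ be optimal, and draw the true model from $\mu$. By Lemmas 2 and 3(a), a phase that starts with posterior $\nu$ has conditional expected squared pricing error at most $Cm\sum_i\nu_iS_i^\pi$. If $\nu^{(n)}$ is the posterior at the start of phase $n$, then
$$\mathbb E\big[\nu_i^{(n)}\mathbf 1\{\text{phase }n\text{ occurs}\}\big]=\mu_i\Pr\nolimits_i(\text{phase }n\text{ occurs}).$$
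Summing over $n$ and using Lemma 3(b),
$$\sum_i\mu_iS_i^{\rm SLRT}\le Cm\ln N\sum_i\mu_iS_i^\pi.$$
The regret bound follows from (1).

There are at most $T$ phases, each solving polynomially many linear programs. Constant-factor errors in $d_i$, $\nu$ and $\lambda$ affect only the absolute constants, including the one in $m$, provided $d_i$ is rounded upward. These numbers can therefore be replaced by rationals of polynomial length. $\blacksquare$

## IV. The Non-Bayesian Approach

The seller now has no prior. She specifies a regret target $b_i>0$ for each model, and would like to meet all targets at once. The best possible scaling of the targets is
$$\theta=\min_\pi\max_i\Delta_i^\pi/b_i.$$
For $b_i\equiv1$, this is the minimax regret. She does not need to know $\theta$.

Only step 2 of SLRT changes. Start with $s_i=0$ for all $i$, and repeat the following until $\max_is_i\ge2\ln N$.

- Compute a schedule $x$ by Lemma 2 with $\nu_i=e^{s_i}/b_i$.
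- Give it mass $\xi=1/\max_i(K_i(x)/b_i)$.
- Add $\xi K_i(x)/b_i$ to each $s_i$.

Then draw one of the computed schedules with probability proportional to its mass. If some schedule has $K_i(x)=0$ for all $i$, use it immediately.

**Theorem 2.** *Under (A1) and (A2), this policy runs in polynomial time. For every horizon $T$ and all models $i$ simultaneously,*
$$\Delta_i^{\rm SLRT}\le C\,\frac\beta\alpha\,\ell\,\ln^2N\cdot\theta\,b_i.$$

*Proof.* Each iteration raises some $s_i$ by exactly $1$, so there are $O(N\log N)$ iterations. By Lemma 2 and (1), each computed schedule satisfies
$$\sum_ie^{s_i}K_i(x)/b_i\le A\sum_ie^{s_i},\qquad A=C\theta/\alpha.$$
All increments lie in $[0,1]$, where $e^z\le1+2z$. An iteration therefore multiplies $\sum_ie^{s_i}$ by at most $1+2A\xi$.

Let $\Xi$ be the total mass. At termination,
$$2\ln N\le\max_is_i\le\ln N+2A\Xi,$$
which implies $\max_is_i\le4A\Xi$. The random schedule thus has $\mathbb EK_i(x)=b_is_i/\Xi\le4Ab_i$ for every $i$.

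By Lemma 3(a), each phase contributes at most $16mAb_i$ to $S_i^{\rm SLRT}$ in conditional expectation. Lemma 3(b) and (1) complete the proof. $\blacksquare$

In particular, suppose some policy achieves complete learning, with regret at most $R$ under every model and horizon. Then SLRT with equal targets has regret at most $C(\beta/\alpha)\ell\ln^2N\cdot R$, whatever horizon it is given.

## V. Extensions and Limits

### A. Discounted Regret

For a discount factor $\gamma\in[1/2,1)$, let $T=\lceil1/(1-\gamma)\rceil$. Then $\gamma^{T-1}\ge1/4$ and $\gamma^T\le1/e$. Under each model, any policy has infinite-horizon discounted regret at least $\Delta_i^\pi/4$. Restarting SLRT from scratch every $T$ customers gives discounted regret at most $\Delta_i^{\rm SLRT}/(1-1/e)$. Both theorems therefore hold for discounted regret, with a ratio independent of $\gamma$.

### B. Several Products and General Dependent Arms

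Let the arms form any finite metric space, with $D_i$ the squared distance to the best arm under model $i$. Let observations take finitely many values, each with probability at least $\kappa$. Both theorems remain true under (A2). This covers price vectors with multinomial customer choice.

Inequality (2) holds for such observations, and the proofs used the order on the line only to take medians. We use the following substitute (see [21]). Among finitely many weighted points in a metric space, choose the point $z$ whose smallest closed ball holding more than half of the weight has the least radius $R$. For any point $p$, let $R'$ be the corresponding radius around $p$. Then $R\le2R'$ and the two balls meet, so $\mathrm{dist}(p,z)\le3R'$. Hence at least half of the weight lies at distance at least $\mathrm{dist}(p,z)/3$ from $p$.

Using this choice for $z_n$ replaces $4$ by $36$ in (7). Using it for $q(p)$, in the metric $\sqrt h$, replaces $H/4$ by $H/36$ in Lemma 3(a). After multiplying $m$ by $9$, only absolute constants change.

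### C. Hardness without Curvature

Without (A2), a useful experiment may be affordable only after an arbitrary set of other models has been ruled out. Such prerequisites can encode monotone formulas.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Consider instances with nonincreasing demand curves taking values in $[1/5,4/5]$, with $T$ given in unary, and without (A2). It is NP-hard to approximate either the minimax regret or the optimal Bayesian regret within a factor $2^{(\log N)^{1-\epsilon}}$. No polynomial-time policy achieves such a ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is given in the Appendix.

## VI. An Example

We compare SLRT with the LRT policy of [1], which offers the optimal price of the more likely model. For small $\epsilon>0$, take
$$\rho_0(p)=1-p/2,\qquad\rho_1(p)=3/2+\epsilon-p.$$
Use any menu in $[0.7,1.1]$ that contains $p_0^*=1$ and $p_1^*=3/4+\epsilon/2$. Then $\beta/\alpha=2$. Both optimal prices are informative, so LRT has bounded regret.

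Under model 1, with probability at least $1/10$, LRT first offers $p_1^*$ and makes no sale. The log-likelihood ratio is then below $-0.4$, and LRT offers $p_0^*$ until it returns to zero. At that price its increments have mean and variance $O(\epsilon^2)$. By Kolmogorov's inequality, it stays negative for $\Omega(\epsilon^{-2})$ customers with probability at least $1/2$. The regret of LRT is therefore $\Omega(\epsilon^{-2})$ for $T\ge\epsilon^{-2}$.

Alternatively, offer $p_1^*$ to the first $C\ln(1/\epsilon)$ customers and then follow LRT. Taking the expectation of the square root of the likelihood ratio bounds the probability of a wrong price $t$ steps later by $\epsilon^2e^{-\epsilon^2t/2}$. The minimax regret is thus $O(\log(1/\epsilon))$ at every horizon. By Theorem 2, SLRT also has regret $O(\log(1/\epsilon))$ under both models.

## VII. Conclusion

When revenue is curved at its maximum, the optimal regret of pricing with $N$ candidate demand models can be approximated within $O(\log^2N)$ by an efficient policy. The guarantee is uniform over priors, regret targets and horizons. Without curvature, no comparable guarantee is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our absolute constants are large, and we do not know whether the factor $\log^2N$ can be reduced or the factor $\log(1/\kappa)$ removed.

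## Appendix: Proof of Theorem 3

Consider a monotone formula that is an AND of clauses, where each clause is an OR of terms and each term is an AND of variables. Let $n$ bound the total numbers of variables, clauses and terms. Let $\mathrm{OPT}\in[1,n]$ be the least number of true variables in a satisfying assignment. Dinur and Safra [22] proved that, for each fixed $\epsilon'>0$, approximating $\mathrm{OPT}$ within $2^{(\log n)^{1-\epsilon'}}$ is NP-hard. We may assume that $n$ is large.

**The instance.** Set $\delta=n^{-5}$ and $\eta=n^{-42}$. The prices carry the following labels:

- two special labels $o$ and $z$;
- a label $y_e$ for each variable $e$;
- a label $x_{c,S,k}$ for each clause $c$, each term $S$ of $c$, and each $k\in\{1,\dots,n^{12}\}$.

Number the labels $a=1,\dots,M$, give label $a$ the price $1+a/M$, and let $u=1/(16M)$. Model $i$ has sale probability
$$\frac{1/2+u\,g_i(a)}{1+a/M}$$
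at label $a$, where $|g_i|\le2$. These curves are nonincreasing and lie in $[1/5,4/5]$. The revenue is $1/2+ug_i(a)$. The models are as follows.

- Model $0$ has $g=0$ at $o$ and at every $x$ label, $g=-1$ at every $y_e$, and $g=-\eta$ at $z$.
- For each variable $e$, model $e$ differs from model $0$ only in having $g(y_e)=-2$, and $g(x_{c,S,k})=-\delta$ whenever $e\in S$.
- For each pair $(c,k)$, model $(c,k)$ differs from model $0$ only in having $g(z)=\eta$, and $g(x_{c,S,k})=-1$ for all terms $S$ of $c$.

Call $u^{-2}$ customers a *round*, and measure regret in units of $1/u$. A round at $a$ then costs $\max g_i-g_i(a)$. The horizon is $2\eta^{-2}$ rounds. The prior gives mass $1/3$ to each of the three groups of models, uniformly within each group. The instance has polynomial size, and $N\le1+n+n^{13}$.

We show that
$$\mathrm{OPT}/6\ \le\ \text{optimal Bayesian regret}\ \le\ \text{minimax regret}\ \le\ C\ln n\cdot\mathrm{OPT}.\tag{10}$$

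**Upper bound.** Let $E$ be an optimal set of true variables, and choose a term $S_c\subseteq E$ in each clause. A test of $L=\lceil8\ln(MT)\rceil$ rounds distinguishes two values of $g$ that differ by $1$. By Hoeffding's inequality, its error probability is at most $1/(MT)$.

First test $y_e$ for each $e\in E$. If a test indicates $-2$, offer $o$ from then on. Otherwise test every $x_{c,S_c,k}$. Offer $z$ from then on if one of these tests indicates $-1$, and $o$ if none does.

Suppose no test errs. Under model $0$ or a model $e$, the regret is at most $2L|E|$. Indeed, a model $e\in E$ is detected in the first step, and a model $e\notin E$ loses nothing in the second. Under model $(c,k)$, the regret is at most $2L|E|+\eta Ln^{13}+L$. Errors add at most $1$ in expectation. This proves the last inequality of (10).

**Lower bound.** Take a policy with Bayesian regret $R$. We may assume $R\le n$. Its regret is then at most $3R$ under model $0$, at most $3n^2$ under each model $e$, and at most $3n^{14}$ under each model $(c,k)$.

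We need a change-of-measure bound. Let $a_t$ be the label offered at time $t$. Let $\tau$ be a stopping time for which $\sum_{t\le\tau}u^2(g_0(a_t)-g_i(a_t))^2\le5$ always holds. Let $\Lambda$ be the likelihood ratio of model $i$ to model $0$ at time $\tau$. Under model $0$, each factor of $1/\Lambda$ has conditional mean at most $1+7u^2(g_0(a_t)-g_i(a_t))^2$. Hence $\mathbb E_0[1/\Lambda]\le e^{35}$. By Cauchy–Schwarz, every event $\mathcal E$ determined at time $\tau$ satisfies
$$\Pr\nolimits_0(\mathcal E)\le C\sqrt{\Pr\nolimits_i(\mathcal E)}.\tag{11}$$

Count offers in rounds, allowing fractions. Let $Y_e$ count offers of $y_e$, and let $Z$ count offers of $z$. Let $X_e$ count offers of labels $x_{c,S,k}$ with $e\in S$. Let $X_{c,k}$ count offers of $x_{c,S,k}$ over all $S$. We bound three kinds of bad event under model $0$.

1. *$Z\ge\eta^{-2}$ at the end.* This costs at least $1/\eta$, so it has probability at most $3n\eta$.

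2. *$Y_e<1$ and $X_e\ge\delta^{-2}$ at the end.* Stop when $Y_e=1$, when $X_e=\delta^{-2}$, or at the horizon. Under model $e$, stopping with $X_e=\delta^{-2}$ costs at least $1/\delta$, so it has probability at most $3n^{-3}$. By (11), the bad event has probability $O(n^{-3/2})$.

3. *$X_{c,k}<1$ and $Z<\eta^{-2}$ at the end.* Stop when $X_{c,k}=1$, when $Z=\eta^{-2}$, or at the horizon. Under model $(c,k)$, the event costs at least $1/\eta$, so it has probability at most $3n^{-28}$. By (11), its probability under model $0$ is $O(n^{-14})$.

By a union bound, with probability $1-o(1)$ no bad event occurs. In that case, let $E=\{e:Y_e\ge1\}$. Each clause receives at least $n^{12}$ rounds. At most $n\delta^{-2}=n^{11}$ rounds go to terms containing a variable outside $E$. Every clause therefore has a term contained in $E$, so $E$ is a satisfying assignment.

Each round at $y_e$ costs $1$ under model $0$, so $\mathbb E_0|E|\le3R$. Thus $|E|\le6R$ with probability at least $1/2$. It follows that $\mathrm{OPT}\le6R$, which proves (10).

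Since $\log N=O(\log n)$, an approximation as in the theorem would approximate $\mathrm{OPT}$ within $2^{(\log n)^{1-\epsilon/2}}$ for large $n$. This proves NP-hardness. Finally, $N$ and $T$ are polynomial in $n$, and the optimum is at least $1/6$ by (10). The regret of a polynomial-time policy can therefore be estimated within a factor of two by polynomially many simulations. A policy with the stated ratio would give $\mathrm{NP}\subseteq\mathrm{BPP}$. $\blacksquare$
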